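\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\OO}{\mathcal O}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\id}{Id}

\begin{document}
\title{On the non-ergodic decay rate of the Arrow--Hurwicz differential system for merely convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Arrow--Hurwicz differential system in real Hilbert spaces for a smooth objective that is convex but not strongly convex. Decay rates for the primal-dual gap have been available in this generality only for time averages. We show that, along the solution itself, the rate is governed by the arithmetic of the singular values of the constraint operator. With $m$ constraints the gap is $\OO(t^{-2/(m+2)})$ and $\OO(t^{-4/(m+\OO(\log m))})$, whatever the number of variables. Conversely, for almost every $m\times n$ matrix with $3\le m<n$, there is a strictly convex objective with a convergent solution whose gap is not $\OO(t^{-\kappa})$ for any $\kappa>4/(m+2)$. The optimal exponent is therefore $(4+o(1))/m$. The rate $o(1/t)$ of steepest descent is restored when the singular values are commensurable. For an arbitrary bounded operator $A$, a uniform rate exists if and only if the spectrum of $(A^*A)^{1/2}$ is a weak Dirichlet set.
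\end{abstract}

\noindent\textbf{AMS classification:} 37N40; 47H20; 43A46; 11J13; 90C25

\section{Introduction}
Let $X,Y$ be real Hilbert spaces, $f:X\to\R$ a smooth convex function, $A:X\to Y$ a bounded linear operator, and $b\in Y$. The problem
\begin{equation}\tag{P}\label{P}
 \inf\{f(x)\mid Ax=b\}
\end{equation}
has the Lagrangian $L(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}$, whose saddle points $(\xi,\eta)$ are characterized by $\nabla f(\xi)+A^*\eta=0$ and $A\xi=b$. Descent in $x$ and ascent in $\lambda$ give the Arrow--Hurwicz differential system \cite{AHU}
\begin{equation}\tag{AH}\label{AH}
 \begin{cases}
 \dot x+\nabla f(x)+A^*\lambda=0,\\
 \dot\lambda+b-Ax=0.
 \end{cases}
\end{equation}
Its progress is commonly measured by the primal-dual gap
\[
 \varphi(t)=L(x(t),\eta)-L(\xi,\lambda(t))=f(x(t))-f(\xi)-\ip{\nabla f(\xi)}{x(t)-\xi}.
\]
The gap does not control feasibility in general. It does control $\nm{\nabla f(x(t))-\nabla f(\xi)}^2$, and for strictly convex $f$ it vanishes only when $x(t)$ solves \eqref{P}. Without constraints, \eqref{AH} is steepest descent and $\varphi(t)=o(1/t)$. We ask what becomes of this estimate when constraints are present.

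\subsection{Preliminary facts}
The system \eqref{AH} generates a semigroup of contractions; see Rockafellar \cite{Roc} and Br\'ezis \cite{Bre}. In finite dimensions its solutions converge if $f$ is strictly convex \cite{AHU,Ven}. Otherwise they may oscillate, and Holding and Lestas \cite{HL} showed that the limiting oscillations solve a linear equation. These results give no rate. Exponential rates are known under curvature assumptions on $f$; see, e.g., Qu and Li \cite{QL}.

Our starting point is the work of Niederl\"ander \cite{Nie}. For convex $f$, he obtained the rate $\OO(1/t)$ for the gap evaluated at the Ces\`aro average of a solution. His estimates on $\varphi$ itself, namely $o(1/\sqrt t)$ in general and $o(1/t)$ for surjective $A$, require strong convexity. For merely convex $f$, non-ergodic rates have been obtained by changing the dynamics, through inertia \cite{BN}, Tikhonov regularization \cite{BCNR}, or preconditioning \cite{Luo,AMPV}. We are not aware of any non-ergodic rate for \eqref{AH} itself in this generality, even for strictly convex $f$ in finite dimensions. For the extragradient method, and for the gap maximized over a bounded set, Golowich et al.\ \cite{GPDO} proved that the last iterate is slower than the average. The exponent there is $1/2$, independently of the dimension.

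\subsection{Presentation of the results}
Let $\Sigma$ be the spectrum of $|A|=(A^*A)^{1/2}$. Suppose first that $\Sigma$ is finite, and let $r$ be the dimension of its linear span over $\mathbb Q$. With $m$ constraints we have $r\le m$, and $r=m$ for almost every $m\times n$ matrix with $m\le n$. We prove, for every smooth convex $f$, that
\[
 \varphi(t)=o(1/t)\quad\text{if }r=1,
\]
and that for $r\ge2$ both of the following estimates hold:
\[
 \varphi(t)=\OO\big(t^{-2/(r+2)}\big),\qquad
 \varphi(t)=\OO\big(t^{-4/(r+\OO(\log r))}\big).
\]
The space $X$ may be infinite-dimensional.

The deterioration with $r$ cannot be avoided. Let $A$ be an $m\times n$ matrix of rank $m<n$ with $r\ge3$. For almost every such matrix, and for every one with algebraic entries, we construct a strictly convex $f$ with Lipschitz gradient and a solution that converges to the unique saddle point, but satisfies
\[
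 \limsup_{t\to+\infty}t^\kappa\varphi(t)=+\infty\quad\text{for all }\kappa>\frac4{r+2}.
\]
Thus the optimal exponent for a typical problem with $m$ constraints is determined within a factor of two for each $m\ge3$, and it is asymptotic to $4/m$. We do not determine its exact value for any fixed $m\ge2$.

For a general operator, we bound the worst-case gap from both sides by a recurrence modulus of $\Sigma$. It follows that a rate which is uniform in $f$ and in the initial data exists exactly when $\Sigma$ is a weak Dirichlet set, a classical notion of thinness in harmonic analysis. Every compact operator has such a rate. No operator for which $\Sigma$ has positive Lebesgue measure has one.

The mechanism is as follows. The gap is integrable but not monotone, so the issue is the height of its late peaks. If the oscillation induced by $A$ nearly repeats itself, the contraction property forces each peak to repeat as well, and integrability limits its height. This is a quantitative form of the recurrence argument of Dafermos and Slemrod \cite{DS}, and it leads to the exponent $2/(r+2)$. To reach $4/r$ asymptotically, we show by an induction over time scales that a late point of the solution is much closer to the midpoint of an earlier and a later return than the accuracy of these returns would suggest.

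\subsection{Organization}
Section \ref{s2} fixes a normalization and collects elementary inequalities. Section \ref{s3} treats general operators. The polynomial estimates are proved in Section \ref{s4}, and the slowly converging solutions are constructed in Section \ref{s5}. Section \ref{s6} concerns structured problems and general saddle functions.

\section{Basic properties}\label{s2}
Our standing assumptions are:
\begin{enumerate}[({A}1)]
\item $f$ is convex and differentiable, with $\nabla f$ Lipschitz on bounded sets;
\item $A$ is linear, bounded and non-zero;
\item $L$ has a saddle point $(\xi,\eta)$.
\end{enumerate}
Then \eqref{AH} has a unique global classical solution for all initial data \cite[Theorem 2.1]{Nie}. On $X\times Y$, put $z=(x-\xi,\lambda-\eta)$ and
\[
 J(u,v)=(A^*v,-Au),\qquad F(u,v)=f(\xi+u)-f(\xi)-\ip{\nabla f(\xi)}{u}.
\]
The operator $J$ is skew-adjoint, $F$ is convex with $F\ge F(0)=0$, and
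\begin{equation}\label{flow}
 \dot z+Jz+\nabla F(z)=0,\qquad\varphi(t)=F(z(t)).
\end{equation}
We refer to the orthogonal group $U_h=\mathrm e^{-hJ}$ as the \emph{free oscillation}. The spectrum of $|J|=(-J^2)^{1/2}$ coincides with $\Sigma$ away from $0$. Hence
\begin{equation}\label{spec}
 Q_h:=(U_h-\id)^*(U_h-\id)=2(\id-\cos(h|J|)),\qquad
 \nm{U_h-\id}=\max_{\omega\in\Sigma}|\mathrm e^{ih\omega}-1|.
\end{equation}

Call a solution \emph{normalized} if $\nm{z(0)}\le1$ and $\nabla f$ is $1$-Lipschitz on the closed ball of radius $3$ about $\xi$. The \emph{worst-case gap} is
\[
 G_A(t)=\sup\varphi(t),
\]
where the supremum runs over all $f$, $b$, saddle points and normalized solutions. For an arbitrary solution, let $R=\nm{z(0)}>0$ and let $\gamma>0$ be a Lipschitz constant of $\nabla f$ on the ball of radius $3R$ about $\xi$. Passing to $z(t/\gamma)/R$ gives
\begin{equation}\label{scale}
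 \varphi(t)\le\gamma R^2\,G_{A/\gamma}(\gamma t).
\end{equation}
All conditions on $A$ in our upper estimates are invariant under positive scaling. It therefore suffices to prove these estimates for normalized solutions.

For $t,h,H\ge0$, we write
\begin{gather*}
 g(t)=\nabla F(z(t)),\qquad \nu(t)=\ip{g(t)}{z(t)},\qquad N_h(t)=\nm{z(t+h)-z(t)}^2,\\
 e_H(t)=\max_{0\le h\le H}\nm{z(t+h)-U_hz(t)}.
\end{gather*}
The Lebesgue measure of a set $Z\subset\R$ is denoted by $|Z|$.

\begin{proposition}\label{basic}
A normalized solution remains in the unit ball, and:
\begin{enumerate}[(i)]
\item $F(u)\le2F(v)+\nm{u-v}^2$ for all $u,v$ in the unit ball of $X\times Y$;
\item $\frac{\mathrm d}{\mathrm dt}\nm z^2=-2\nu$, $\ \max\{\varphi,\nm g^2\}\le\nu$, and $\int_0^\infty\nu\le1/2$;
\item $\dot N_h(t)=-2\ip{g(t+h)-g(t)}{z(t+h)-z(t)}\le-2\nm{g(t+h)-g(t)}^2$;
\item $e_H(t)\le\int_t^{t+H}\nm g$ and $\int_0^\infty e_H^2\le H^2/2$.
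\end{enumerate}
\end{proposition}
\begin{proof}
The identities in (ii) and (iii) hold because $J$ is skew-adjoint. Convexity gives $\nu\ge\varphi\ge0$, so $\nm z\le1$ and $\int_0^\infty\nu\le1/2$. For $u,v$ in the unit ball we have
\begin{equation}\label{smooth}
 \tfrac12\nm{\nabla F(u)-\nabla F(v)}^2\le F(u)-F(v)-\ip{\nabla F(v)}{u-v}\le\tfrac12\nm{u-v}^2.
\end{equation}
The upper bound is the descent lemma. For the lower bound, apply the descent lemma to $F-\ip{\nabla F(v)}{\cdot}$, which is minimal at $v$, between $u$ and $u-\nabla F(u)+\nabla F(v)$. The latter point has norm at most $3$.

By \eqref{smooth}, $\nm{\nabla F(v)}^2\le2F(v)$, and Young's inequality yields (i). Adding the lower bound in \eqref{smooth} to its version with $u,v$ exchanged gives the remaining inequalities in (ii) and (iii). Finally, (iv) follows from variation of constants, the Cauchy--Schwarz inequality and (ii).
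\end{proof}

In particular, $N_h$ and $G_A$ are non-increasing. For the lower estimates we use a standard consequence of monotonicity. If $z$ solves \eqref{flow} and $\bar z$ is a $\mathcal C^1$ curve with $\bar z(t_0)=z(t_0)$, then differentiating $\nm{z-\bar z}^2$ gives
\begin{equation}\label{compare}
 \nm{z(T)-\bar z(T)}\le\int_{t_0}^T\nm{\dot{\bar z}+J\bar z+\nabla F(\bar z)}\dd t,\qquad T\ge t_0.
\end{equation}

\section{The case of a general operator}\label{s3}
For a probability measure $\mu$ on $\Sigma$, let $\psi_\mu(h)=\int(1-\cos h\omega)\dd\mu(\omega)$. For $T\ge1$, define the \emph{recurrence modulus}
\[
 \delta_A(T)=\inf\Big\{\delta>0\ \Big|\ |\{h\in[0,T]\mid\psi_\mu(h)\le\delta\}|\ge1/\delta\ \text{ for all }\mu\Big\}.
\]
The defining condition holds for every $\delta>\delta_A(T)$. Moreover, $\delta_A$ is non-increasing and $1/T\le\delta_A(T)\le2$.

\begin{theorem}\label{twosided}
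For every $T\ge1$, it holds that
\[
 \tfrac1{64}\,\delta_A(T)^3\le G_A(T)\le6\,\delta_A(T^{1/3}).
\]
\end{theorem}
\begin{proof}
Consider a normalized solution. Let $H=T^{1/3}$ and $\delta>\delta_A(H)$. By Proposition \ref{basic}(iv), there is $s\in[0,T]$ with $e_H(s)^2\le H^2/(2T)=1/(2H)\le\delta/2$. The spectral measure of $|J|$ at $z(s)$ has mass at most one and is carried by $\Sigma\cup\{0\}$. By \eqref{spec}, there is thus a probability measure $\mu$ on $\Sigma$ with $\nm{(U_h-\id)z(s)}^2\le2\psi_\mu(h)$ for all $h$.

The set $Z=\{h\in[0,H]\mid\psi_\mu(h)\le\delta\}$ has measure at least $1/\delta$. For $h\in Z$, we have $N_h(T)\le N_h(s)\le5\delta$, and so
\[
 \varphi(T)\le2\varphi(T+h)+5\delta
\]
by Proposition \ref{basic}(i). Averaging over $Z$ and using $\int_0^\infty\varphi\le1/2$ gives $\varphi(T)\le6\delta$.

Conversely, let $0<\delta<\delta_A(T)$ and $d=\delta/2<1$. Choose $\mu$ such that $\{h\in[0,T]\mid\psi_\mu(h)\le\delta\}$ has measure less than $1/\delta$. There is a unit vector $u\in X$ for which
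\[
 \psi(h):=1-\ip{\cos(h|A|)u}{u}
\]
is within $d$ of $\psi_\mu(h)$ on $[0,T]$. Indeed, approximate $\mu$ by a measure with masses $m_i$ at finitely many points $\omega_i\in\Sigma$. Then take $u=\sum_i\sqrt{m_i}\,u_i$, with unit vectors $u_i$ in the spectral subspaces of small disjoint intervals around the $\omega_i$.

Set $b=0$ and $f(x)=\frac d2(\ip xu-1+d)_+^2$, so that the origin is a saddle point. Let $\bar z(t)=U_{t-T}(u,0)$, and let $z$ be the solution with $z(0)=\bar z(0)$. It is normalized. The quantity
\[
 \nm{\nabla F(\bar z(T-h))}=d\,(d-\psi(h))_+,\qquad 0\le h\le T,
\]
is at most $d^2$ and vanishes unless $\psi_\mu(h)\le\delta$. Hence \eqref{compare} gives $\nm{z(T)-(u,0)}\le d^2/\delta=d/2$. It follows that $\varphi(T)\ge d^3/8=\delta^3/64$.
\end{proof}

The compact set $\Sigma$ is called a \emph{weak Dirichlet set} if $\liminf_{h\to+\infty}\psi_\mu(h)=0$ for every probability measure $\mu$ on $\Sigma$; cf.\ \cite{HMP}.

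\begin{corollary}\label{dirichlet}
We have $G_A(t)\to0$ as $t\to+\infty$ if and only if $\Sigma$ is a weak Dirichlet set.
\end{corollary}
\begin{proof}
By Theorem \ref{twosided}, $G_A\to0$ if and only if $\delta_A\to0$. If $\delta_A\to0$, then for all $\mu$ and $\delta>0$ there is $h\ge1/\delta$ with $\psi_\mu(h)\le\delta$. So $\Sigma$ is a weak Dirichlet set.

Conversely, suppose that $\Sigma$ is a weak Dirichlet set and fix $\delta>0$. Each $\psi_\mu$ is $\nm A$-Lipschitz, so $\{h\ge0\mid\psi_\mu(h)\le\delta/2\}$ has infinite measure. Choose $T_\mu$ such that its intersection with $[0,T_\mu]$ has measure at least $1/\delta$. For $\mu'$ in a weak$^*$ neighborhood of $\mu$, we have $|\psi_{\mu'}-\psi_\mu|\le\delta/2$ on $[0,T_\mu]$. Finitely many such neighborhoods cover the probability measures on $\Sigma$. Hence $\delta_A(T)\le\delta$ for large $T$.
\end{proof}

Countable compact sets are weak Dirichlet sets by Dirichlet's approximation theorem, so every compact operator admits a uniform rate. Sets of positive measure are not, by the Riemann--Lebesgue lemma. For instance, the difference operator on $\ell^2(\mathbb Z)$ admits no uniform rate. Even in the compact case the rate can be very slow.

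\begin{example}
Draw $N$ independent uniform points in $[1/N,2/N]$, and let $\mu_N$ be their empirical measure. For $h\ge8N$, the expectation of $\psi_{\mu_N}(h)$ is at least $3/4$. By Hoeffding's inequality, $\psi_{\mu_N}(h)<1/2$ has probability at most $\mathrm e^{-N/32}$. Take a union bound over the integers $h$, and note that $\psi_{\mu_N}$ is $2/N$-Lipschitz. For large $N$, this yields points with $\psi_{\mu_N}\ge1/4$ on $[8N,\mathrm e^{N/100}]$.

Let $N_1$ be large and $N_{k+1}=\lfloor\mathrm e^{N_k/100}/8\rfloor$. The diagonal operator $A$ whose entries are all the points obtained for $N_1,N_2,\dots$ is Hilbert--Schmidt. The measure $\mu=K^{-1}\sum_{k\le K}\mu_{N_k}$ satisfies $\psi_\mu\ge1/(4K)$ on $[8N_1,8N_{K+1}]$. For $5K>8N_1$ we get $\delta_A(8N_{K+1})\ge1/(5K)$, and so
\[
 G_A(8N_{K+1})\ge(20K)^{-3}.
\]
Thus $G_A$ tends to zero, but more slowly than the reciprocal of any iterated logarithm.
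\end{example}

\section{Polynomial decay rate estimates}\label{s4}
In this section we assume in addition that
\begin{enumerate}[({A}1)]\setcounter{enumi}{3}
\item $\Sigma$ is finite, and its linear span over $\mathbb Q$ has dimension $r$.
\end{enumerate}
This covers every operator of finite rank. Solutions are normalized. The positive constants $c,C$ may change from line to line and may depend on $A$, but never on $f$, $b$ or the solution.

\subsection{Comparison with the free oscillation}
Under (A4), the operator $J$ is annihilated by a non-zero polynomial. Hence $\mathcal V=\operatorname{span}\{U_s\mid s\ge0\}$ is finite-dimensional and contains $J$. The next lemma integrates the convexity inequality between two time shifts of the solution, a device that goes back to Zames and Falb \cite{ZF}. Its point is that the constant does not depend on the shift $h$.

\begin{lemma}\label{key}
For all $V\in\mathcal V$ and $t_0,h,H\ge0$, it holds that
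\[
 \int_{t_0}^{t_0+H}|\ip{g(t+h)}{Vz(t)}|\dd t\le C\nm V\sqrt{N_H(t_0)}.
\]
\end{lemma}
\begin{proof}
Put $I=[t_0,t_0+H]$ and $\delta=\sqrt{N_H(t_0)}$. For $s\ge0$, Proposition \ref{basic}(ii),(iii) give
\begin{equation}\label{window}
 \int_I\nu(t+s)\dd t=\tfrac12\nm{z(t_0+s)}^2-\tfrac12\nm{z(t_0+s+H)}^2\le\sqrt{N_H(t_0+s)}\le\delta.
\end{equation}
Let $D(t,t')=\varphi(t')-\varphi(t)-\ip{g(t)}{z(t')-z(t)}\ge0$. Since $D(t,t')+D(t',t)=\ip{g(t)-g(t')}{z(t)-z(t')}$, we have
\[
 \int_ID(t+h,t+s)\dd t\le-\tfrac12\Big[\nm{z(t+h)-z(t+s)}^2\Big]_{t=t_0}^{t=t_0+H}\le4\delta.
\]
The last step holds because the two vectors in the bracket have norm at most $2$ and differ by at most $2\delta$. Now
\[
 \ip{g(t)}{z(t')}=\varphi(t')+\big(\nu(t)-\varphi(t)\big)-D(t,t'),
\]
and therefore $\int_I|\ip{g(t+h)}{z(t+s)}|\dd t\le6\delta$. By Proposition \ref{basic}(iv), the Cauchy--Schwarz inequality and \eqref{window},
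\[
 \int_I\nm{g(t+h)}\,\nm{z(t+s)-U_sz(t)}\dd t\le\int_0^s\!\!\int_I\nm{g(t+h)}\,\nm{g(t+\tau)}\dd t\dd\tau\le s\delta.
\]
So the integral in the statement is at most $(6+s)\delta$ when $V=U_s$. A general $V$ is a combination of a fixed basis $U_{s_1},U_{s_2},\dots$ of $\mathcal V$, with coefficients bounded by $C\nm V$.
\end{proof}

\begin{proposition}\label{drift}
For all $H,t\ge0$, it holds that
\begin{enumerate}[(i)]
\item $\int_0^\infty e_H^2\le CH$;
\item $\int_t^{t+H}(\varphi+|\dot\varphi|)\le C\sqrt{N_H(t)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By \eqref{flow},
\[
 \tfrac12\,\partial_h\nm{z(t+h)-U_hz(t)}^2=-\nu(t+h)+\ip{g(t+h)}{U_hz(t)}.
\]
Hence $e_H(t)^2\le2\int_0^H|\ip{g(t+h)}{U_hz(t)}|\dd h$. By Lemma \ref{key}, applied on arbitrarily long intervals, the integral of $|\ip{g(t+h)}{U_hz(t)}|$ over $t\ge0$ is bounded independently of $h$.

(ii) Use $\dot\varphi=-\nm g^2-\ip g{Jz}$, inequality \eqref{window}, and Lemma \ref{key} with $V=J$ and $h=0$.
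\end{proof}

\subsection{The commensurable case}
\begin{theorem}\label{periodic}
If $r=1$, then $G_A(t)=\OO(1/t)$, and every solution of \eqref{AH} satisfies $\varphi(t)=o(1/t)$ as $t\to+\infty$.
\end{theorem}
\begin{proof}
There is $p>0$ with $U_p=\id$. Put $y(t)=U_{-t}z(t)$ and $w(t)=y(t+p)-y(t)$. Then $\dot y=-U_{-t}g$ and $\nm w^2=N_p$. Let
\[
 I_k=[kp,(k+1)p],\qquad\Phi_k=\int_{I_k}\varphi,\qquad a_k=N_p(kp).
\]
By convexity,
\begin{equation}\label{percvx}
 \varphi(t+p)-\varphi(t)\le\ip{g(t+p)}{z(t+p)-z(t)}=-\ip{\dot y(t+p)}{w(t)}.
\end{equation}
We have $\int_{I_k}\dot y(t+p)\dd t=w((k+1)p)$. Proposition \ref{basic}(iii) gives $\int_{I_k}\nm{\dot w}^2\le(a_k-a_{k+1})/2$, so that
\[
 \nm{w(t)-w((k+1)p)}^2\le p\,(a_k-a_{k+1})/2,\qquad t\in I_k.
\]
Also, $\int_{I_{k+1}}\nm g\le\sqrt{2p\,\Phi_{k+1}}$ because $\nm g^2\le2\varphi$. Integrating \eqref{percvx} over $I_k$ thus yields
\[
 \Phi_{k+1}-\Phi_k\le-a_{k+1}+p\sqrt{\Phi_{k+1}(a_k-a_{k+1})}.
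\]
Multiply by $k\ge1$ and bound the last term by $p^2\Phi_{k+1}+k^2(a_k-a_{k+1})/4$. For $\mathcal E_k=k\Phi_k+k^2a_k/4$, this gives
\[
 \mathcal E_{k+1}+\tfrac{2k-1}4\,a_{k+1}\le\mathcal E_k+(1+p^2)\Phi_{k+1}.
\]
Since $\sum_k\Phi_k\le1/2$ and $\mathcal E_1\le3/2$, we obtain $\sum_kka_k\le C$. As $(a_k)$ is non-increasing, it follows that $k^2a_k\le C$ and $k^2a_k\to0$. Finally, Proposition \ref{drift}(ii) shows that
\[
 \varphi(t)\le\frac1p\int_t^{t+p}\varphi+\int_t^{t+p}|\dot\varphi|\le C\sqrt{N_p(t)}\le C\sqrt{a_{\lfloor t/p\rfloor}}.\qedhere
\]
\end{proof}

\begin{remark}\label{precond}
The theorem covers a single constraint, and more generally the case $AA^*=\id$. Any surjective constraint can be brought to this form by multiplying $Ax=b$ by $(AA^*)^{-1/2}$. The order $1/t$ is optimal when $\ker A$ contains a unit vector $u$. Indeed, $f(x)=\ip xu^2/(2T)$ gives $G_A(T)\ge\mathrm e^{-2}/(2T)$ for $T\ge1$.
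\end{remark}

\subsection{First-order recurrence}
For $r\ge2$, periods are replaced by the compact Bohr sets
\[
 B(\varepsilon,H)=\{h\in[0,H]\mid\nm{U_h-\id}\le\varepsilon\}.
\]
We need two standard pigeonhole estimates.

\begin{lemma}\label{bohr}
Let $H>0$. Then
\begin{enumerate}[(i)]
\item $|B(\varepsilon,H)|\ge c\,\varepsilon^rH$ for $0<\varepsilon\le1$;
\item $|B(2\varepsilon,\theta H)|\ge\frac\theta2|B(\varepsilon,H)|$ for $\varepsilon>0$ and $0<\theta\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The elements of $\Sigma$ are integer combinations of $r$ real numbers $\beta_1,\dots,\beta_r$. Cover $(\R/2\pi\mathbb Z)^r$ by $\OO(\varepsilon^{-r})$ closed cubes whose side is a small multiple of $\varepsilon$. For one of them, the set $Z$ of those $h\in[0,H]$ for which $(h\beta_1,\dots,h\beta_r)$ lies in the cube has measure at least $c\,\varepsilon^rH$. By \eqref{spec}, $Z-\min Z\subset B(\varepsilon,H)$.

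(ii) Cover $[0,H]$ by at most $2/\theta$ closed intervals of length $\theta H$. One of them meets $B(\varepsilon,H)$ in a set $Z$ with $|Z|\ge\frac\theta2|B(\varepsilon,H)|$, and $Z-\min Z\subset B(2\varepsilon,\theta H)$.
\end{proof}

\begin{theorem}\label{first}
It holds that $G_A(t)=\OO\big(t^{-2/(r+2)}\big)$ as $t\to+\infty$.
\end{theorem}
\begin{proof}
For large $T$, put $\varepsilon=T^{-1/(r+2)}$, $H=\varepsilon^2T=\varepsilon^{-r}$ and $B=B(\varepsilon,H)$. By Proposition \ref{drift}(i), there is $s\in[0,T]$ with $e_H(s)\le C\varepsilon$. Hence $N_h(T)\le N_h(s)\le C\varepsilon^2$ for all $h\in B$.

By Lemma \ref{bohr}(i), $|B|\ge c$. Since $\Sigma\ne\{0\}$, the set $B$ meets each unit interval in measure at most $C\varepsilon$. It therefore meets at least $c/\varepsilon$ of the intervals $[j,j+1]$, $j=0,1,\dots$. For each such $j$, Proposition \ref{basic}(i) gives
\[
 \varphi(T)\le C\varepsilon^2+2\max_{[T+j,\,T+j+1]}\varphi\le C\varepsilon^2+2\int_{T+j}^{T+j+1}(\varphi+|\dot\varphi|).
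\]
Let $h_*=\max B$, so that $h_*\ge1$ for large $T$. The intervals of integration lie in $[T,T+2h_*]$. By Proposition \ref{drift}(ii), the integrals add up to at most $C\sqrt{N_{h_*}(T)}\le C\varepsilon$. Averaging over $j$ gives $\varphi(T)\le C\varepsilon^2$.
\end{proof}

\subsection{Second-order recurrence}
If $h\in B(\varepsilon,H)$, then the free oscillation has first differences of size $\varepsilon$, but second differences of size $\varepsilon^2$. We now transfer almost all of this gain to
\[
 W_h(t)=z(t)-2z(t+h)+z(t+2h).
\]
Proposition \ref{drift}(i) does so at most times $t$. The difficulty is to reach all late times. The parallelogram law gives
\begin{equation}\label{para}
 \nm{W_h(t)}^2+N_{2h}(t)=2N_h(t)+2N_h(t+h),
\end{equation}
and the right-hand side is non-increasing. So $\nm{W_h}^2$ can grow only by the amount that $N_{2h}$ loses. This is the principle, familiar from nonlinear ergodic theory, that a contraction is nearly affine where it is nearly isometric; cf.\ Bruck \cite{Bru}.

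The operators $Q_h$ in \eqref{spec} span a finite-dimensional space. Fix a basis $(Q_{\sigma_i})_i$ of it with $\sigma_i>0$, and put
\[
 E(t)=\sum_iN_{\sigma_i}(t),\qquad\sigma_*=\max_i\sigma_i.
\]
Then $E$ is non-increasing and $0\le E\le C$. The next lemma shows that a bound on the decrease of $E$ improves the bound on $W_h$, which in turn improves the bound on the decrease of $E$ over a shorter time.

\begin{lemma}\label{step}
Let $K\ge1$, $T_0\ge0$, $0<\varepsilon\le1$, $\varepsilon^2\le\Delta\le1$ and $\varepsilon^6H\ge\sigma_*$. Suppose that
\[
 E(t)-E(t+H)\le K\Delta\quad\text{for all }t\ge T_0.
\]
Then there is $K'$, depending only on $A$ and $K$, such that for every $h\in B(K\varepsilon,\varepsilon^6H)$:
\begin{enumerate}[(i)]
\item $\nm{W_h(t)}\le K'\varepsilon\Delta^{1/2}$ for $t\ge T_0+H$;
\item $E(t)-E(t+h)\le K'\varepsilon^{1/2}\Delta^{3/4}$ for $t\ge T_0+2H$.
\end{enumerate}
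\end{lemma}
\begin{proof}
In this proof, constants may depend on $K$.

(i) By Proposition \ref{drift}(i), there are $t_0\in[t-H,t]$ and $t_1\in[t,t+H]$ at which $e_{2\varepsilon^6H}\le C\varepsilon^3$. In particular,
\[
 \nm{W_h(t_0)}\le\nm{(U_h-\id)^2}+C\varepsilon^3\le C\varepsilon^2.
\]
Since $\nm{U_{2h}-\id}\le2K\varepsilon$, we can write $Q_{2h}=\sum_id_iQ_{\sigma_i}$ with $|d_i|\le C\varepsilon^2$. For $s\in\{t_0,t_1\}$, it follows that
\[
 N_{2h}(s)=\ip{Q_{2h}z(s)}{z(s)}+\OO(\varepsilon^4),\qquad
 N_{\sigma_i}(s)=\ip{Q_{\sigma_i}z(s)}{z(s)}+\OO(\varepsilon^3).
\]
Hence $N_{2h}(s)=\sum_id_iN_{\sigma_i}(s)+\OO(\varepsilon^4)$. Each $N_{\sigma_i}$ is non-increasing and $t_1-t_0\le2H$, so
\[
 N_{2h}(t_0)-N_{2h}(t_1)\le C\varepsilon^2\big(E(t_0)-E(t_1)\big)+C\varepsilon^4\le C\varepsilon^2\Delta.
\]
From \eqref{para} and $N_{2h}(t)\ge N_{2h}(t_1)$, we conclude that
\[
 \nm{W_h(t)}^2\le\nm{W_h(t_0)}^2+N_{2h}(t_0)-N_{2h}(t_1)\le C\varepsilon^2\Delta.
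\]

(ii) Any three vectors satisfy
\[
 \nm{v_0}^2-2\nm{v_1}^2+\nm{v_2}^2\ge2\ip{v_1}{v_0-2v_1+v_2}.
\]
Apply this to $v_j=z(t+jh+\sigma_i)-z(t+jh)$, for which $\nm{v_1}\le2$ and $v_0-2v_1+v_2=W_h(t+\sigma_i)-W_h(t)$. Sum over $i$ and use (i). With $a(t)=E(t)-E(t+h)$, we obtain
\[
 a(t+h)\le a(t)+C\varepsilon\Delta^{1/2},\qquad t\ge T_0+H.
\]
Let $\ell=\lfloor(\Delta/\varepsilon^2)^{1/4}\rfloor$. Then $1\le\ell\le\varepsilon^{-1/2}$, and so $\ell h\le H$. For $t\ge T_0+2H$ and $1\le j\le\ell$, we have $a(t)\le a(t-jh)+C\ell\varepsilon\Delta^{1/2}$. Averaging over $j$ gives
\[
 a(t)\le\frac{E(t-\ell h)-E(t)}\ell+C\ell\varepsilon\Delta^{1/2}
 \le\frac{K\Delta}\ell+C\ell\varepsilon\Delta^{1/2}\le C\varepsilon^{1/2}\Delta^{3/4}.\qedhere
\]
\end{proof}

\begin{theorem}\label{second}
For every integer $k\ge0$, it holds that
\[
 G_A(t)=\OO(t^{-\kappa})\ \text{as }t\to+\infty,\qquad\text{where }\kappa=\frac{4-2(3/4)^k}{r+6k+10}.
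\]
For $r\ge2$, the choice $k=\lceil\log r/\log(4/3)\rceil$ gives $\kappa=4/(r+\OO(\log r))$, with an absolute implied constant.
\end{theorem}
\begin{proof}
Constants may now depend on $k$. For large $T$, put $\varepsilon=T^{-1/(r+6k+10)}$ and
\[
 \Delta_j=\varepsilon^{2-2(3/4)^j},\qquad\text{so that}\quad\Delta_0=1,\quad\Delta_{j+1}=\varepsilon^{1/2}\Delta_j^{3/4}.
\]
Let $H_0=T$ and $B_0=B(\varepsilon,T)$. For $0\le j\le k$, define
\[
 B_{j+1}=B(2^{j+1}\varepsilon,\varepsilon^6H_j),\qquad H_{j+1}=\max B_{j+1}.
\]
Then $B_j=B(2^j\varepsilon,H_j)$ for each $j$. Lemma \ref{bohr} gives $|B_{j+1}|\ge\varepsilon^6|B_j|/2$, and hence
\begin{equation}\label{size}
 |B_j|\ge c\,\varepsilon^{r+6(k+1)}T=c\,\varepsilon^{-4},\qquad0\le j\le k+1.
\end{equation}
In particular, $\varepsilon^6H_j\ge|B_{j+1}|\ge\sigma_*$ for $j\le k$ and large $T$.

We claim that, for $0\le j\le k$,
\[
 E(t)-E(t+H_j)\le C\Delta_j\quad\text{for all }t\ge2jT.
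\]
For $j=0$ this holds because $E$ is bounded. The step from $j$ to $j+1$ is Lemma \ref{step}(ii), applied with $H=H_j\le T$, $h=H_{j+1}$ and a sufficiently large constant $K\ge2^{j+1}$.

By the claim for $j=k$ and Lemma \ref{step}(i),
\[
 \nm{W_h(t)}^2\le C\varepsilon^2\Delta_k=CT^{-\kappa}\quad\text{for }h\in B_{k+1},\ t\ge(2k+1)T.
\]
Let $t_*=(2k+2)T$ and $h\in B_{k+1}$. The midpoint of $z(t_*-h)$ and $z(t_*+h)$ differs from $z(t_*)$ by $W_h(t_*-h)/2$. Proposition \ref{basic}(i) and the convexity of $F$ give
\[
 \varphi(t_*)\le\varphi(t_*-h)+\varphi(t_*+h)+CT^{-\kappa}.
\]
Averaging over $B_{k+1}$ and using \eqref{size}, we obtain $\varphi(t_*)\le C\varepsilon^4+CT^{-\kappa}\le CT^{-\kappa}$.
\end{proof}

\section{Slowly converging solutions}\label{s5}
We now show that the constant $4$ in Theorem \ref{second} is optimal, even for a single strictly convex objective. We assume that
\begin{enumerate}[({A}1)]\setcounter{enumi}{4}
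\item $X=\R^n$, $Y=\R^m$, the matrix $A$ has rank $m<n$, and $r\ge3$;
\item $A$ has rationally independent singular values $\omega_1,\dots,\omega_r$ such that, for every $\tau>1/(r-1)$, there is $c_\tau>0$ with
\[
 \max_{j\le r}|\mathrm e^{ih\omega_j}-1|\ge c_\tau h^{-\tau}\quad\text{for all }h\ge1.
\]
\end{enumerate}

\begin{remark}\label{generic}
Put $\alpha_j=\omega_j/\omega_r$. By considering the integer nearest to $h\omega_r/2\pi$, one sees that (A6) follows from
\[
 \inf_{q\in\mathbb N,\,q\ge1}\ q^\tau\max_{j<r}\operatorname{dist}(q\alpha_j,\mathbb Z)>0\quad\text{for all }\tau>1/(r-1).
\]
This holds for almost every $\alpha\in\R^{r-1}$ by the Borel--Cantelli lemma. Since the singular values of a Gaussian matrix have a joint density, (A6) holds with $r=m$ for almost every $m\times n$ matrix. By a theorem of Schmidt \cite{Sch}, the displayed condition also holds whenever $1,\alpha_1,\dots,\alpha_{r-1}$ are real algebraic and rationally independent. Under (A5), every matrix with algebraic entries therefore satisfies (A6).
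\end{remark}

Take $b=0$ and use the coordinates of a singular value decomposition, so that $(Ax)_j=\omega_jx_j$ for $j\le m$. Let $\mathcal F$ be the class of convex functions on $\R^n$ that vanish near the origin and have a globally Lipschitz gradient. For $f\in\mathcal F$, the origin is a saddle point, $z=(x,\lambda)$ and $\varphi=f(x)$. We first describe a planar building block.

\begin{lemma}\label{planar}
Let $0<c<\omega$, $\rho>0$ and $\chi(s)=\frac c2(|s|-\rho)_+^2$. Let $\dot x=-\chi'(x)-\omega\lambda$ and $\dot\lambda=\omega x$ in $\R^2$, and suppose that the amplitude $a=(x^2+\lambda^2)^{1/2}$ is initially greater than $\rho$. Then $a$ is non-increasing, stays greater than $\rho$ and tends to $\rho$. Moreover, for some $\theta\in\R$,
\[
 x(t)=\rho\cos(\omega t+\theta)+o(t^{-1/2}).
\]
\end{lemma}
\begin{proof}
Write $(x,\lambda)=a(\cos\vartheta,\sin\vartheta)$. Then $a\dot a=-x\chi'(x)$ and $\dot\vartheta=\omega+\chi'(x)\sin\vartheta/a$. So $0\le-\dot a\le c(a-\rho)$, which keeps $a>\rho$, and $\dot\vartheta\ge\omega-c$. Every time interval of length $2\pi/(\omega-c)$ thus contains a point where $x=a$. Theorem \ref{periodic} gives $\chi(x(t))=o(1/t)$, and hence $a(t)-\rho=o(t^{-1/2})$. Since $\chi'(x)=0$ for $|x|\le\rho$, we also have $|\dot\vartheta-\omega|\le|\dot a|/\rho$. Therefore $\vartheta(t)=\omega t+\theta+o(t^{-1/2})$.
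\end{proof}

The next lemma creates one late peak by a small perturbation. A slow drift in $\ker A$ carries the oscillation toward a half-space on which the objective is positive. Condition (A6) makes the contacts with this half-space too rare to damp the oscillation in time.

\begin{lemma}\label{peak}
Let $4/(r+2)<\kappa<1$, $f\in\mathcal F$, $z_0\in\R^{n+m}$ and $\varepsilon>0$. There exist $p\in\mathcal F$ with $\varepsilon$-Lipschitz gradient, a time $T\ge1/\varepsilon$, and a solution $z$ for the objective $f+p$ such that
\[
 \nm{z(0)-z_0}<\varepsilon,\qquad\nm{z(T)}<\varepsilon,\qquad p(x(T))>T^{-\kappa}.
\]
Moreover, $p-\frac c2\sum_{j=1}^n(|x_j|-\rho)_+^2$ is convex for some $c>0$ and $0<\rho<\varepsilon$.
\end{lemma}
\begin{proof}
\emph{Step 1: a small oscillation.} Choose $0<R<\varepsilon$ such that $f=0$ on the ball of radius $R$. Fix $0<c<\min\{\varepsilon/3,\omega_1,\dots,\omega_m\}$, and let
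\[
 p_1(x)=\frac c2\sum_{j=1}^n(|x_j|-\rho)_+^2.
\]
For $\rho=0$ the objective $f+p_1$ is strongly convex. As $A$ is surjective, the solution starting at $z_0$ tends to $0$ by \cite[Proposition 3.5]{Nie}. Choose $t_1$ with $\nm{z(t_1)}<R$.

The time-$t_1$ map is a homeomorphism. After moving the initial point by less than $\varepsilon/2$, we may thus assume that $x_n(t_1)$ and the amplitudes $a_j(t_1)=|(x_j,\lambda_j)(t_1)|$, $j\le r$, are non-zero. Changing the sign of the last coordinate if necessary, let $x_n(t_1)>0$. By continuous dependence, we can fix $0<\rho<\varepsilon$ so small that
\[
 \nm{z(t_1)}<R,\qquad x_n(t_1)>\rho,\qquad a_j(t_1)>\rho\quad(j\le r).
\]
After time $t_1$ the solution stays in the ball where $f$ vanishes, and the system decouples. By Lemma \ref{planar} and the equation $\dot x_n=-c(x_n-\rho)$, there is $t_2\ge t_1$ with
\begin{equation}\label{open}
 \nm{z(t_2)}<R,\qquad x_n(t_2)>\rho,\qquad\rho<a_j(t_2)<9\rho/8\quad(j\le r).
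\end{equation}
Define
\[
 \ell(x)=\frac1r\sum_{j\le r}x_j-x_n-\frac\rho2,\qquad p_2=\frac{c'}2\,\ell_+^2.
\]
Here $0<c'\le c/2$ is chosen so small that \eqref{open} still holds for the objective $f+p_1+p_2$ and the same initial point. Let $\zeta$ be the resulting state at time $t_2$. All of these objects are now fixed.

\emph{Step 2: phases and drift.} For $j\le r$, let $(x_j^0,\lambda_j^0)$ be the solution of the planar system of Lemma \ref{planar}, with $\omega=\omega_j$, that passes through the $j$-th pair of coordinates of $\zeta$ at time $t_2$. Let $\theta_j$ be its asymptotic phase. By Kronecker's theorem, there are a sequence $T\to+\infty$ and shifts $s_j=s_j(T)\to0$ such that
\[
 \omega_j(T+s_j)+\theta_j\in2\pi\mathbb Z\qquad(j\le r).
\]
All limits below are taken along this sequence. Let $\zeta_T$ be obtained from $\zeta$ by replacing the $j$-th pair by $(x_j^0,\lambda_j^0)(t_2+s_j)$ for each $j\le r$. Then $\zeta_T\to\zeta$, so $\zeta_T$ satisfies \eqref{open} for large $T$.

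Fix $\kappa'$ with $4/(r+2)<\kappa'<\kappa$, and put
\[
 d=T^{-\kappa'/2},\qquad\beta=\frac{\rho\,(1/2+d)}T,\qquad p_3(x)=\int_0^{x_n}\min\{\beta,\,c(s-\rho/8)_+\}\dd s.
\]
Note that $T^{-1/2}=o(d)$. The function $p=p_1+p_2+p_3$ belongs to $\mathcal F$ and has a $3c$-Lipschitz gradient.

Let $\bar z=(\bar x,\bar\lambda)$ be the solution for the objective $f+p_1+p_3$ with $\bar z(t_2)=\zeta_T$. For $t\ge t_2$ this system is decoupled, and $\bar x_j(t)=x_j^0(t+s_j)$ for $j\le r$. For large $T$, the coordinate $\bar x_n$ obeys $\dot{\bar x}_n=-c(\bar x_n-\rho)_+-\beta$ as long as $\bar x_n\ge\rho/4$. It reaches $\rho$ at a time of order $\log T$ and then decreases with speed $\beta$. Thus $\bar x_n(t)=\rho-\beta t+o(d)$ on $[T/2,T]$. With $\psi(h)=r^{-1}\sum_{j\le r}(1-\cos h\omega_j)$, we get
\begin{equation}\label{contact}
 \ell(\bar x(T-h))=\rho\,(d-\psi(h))-\beta h+o(d)\quad\text{uniformly for }0\le h\le T/2.
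\end{equation}
On $[t_2,T/2]$ we have $\bar x_n\ge3\rho/4-o(1)$ and $\bar x_j<9\rho/8$ for $j\le r$. Hence $\ell(\bar x)<0$ there.

\emph{Step 3: contacts are rare.} By \eqref{contact}, for large $T$ we have $\ell(\bar x)\le2\rho d$ on $[t_2,T]$. On this interval, $\ell(\bar x(T-h))>0$ is possible only for $h$ in
\[
 Z=\{h\in[0,4dT]\mid\psi(h)\le2d\}.
\]
If $h$ is the distance between two points of $Z$, then $|\mathrm e^{ih\omega_j}-1|\le4\sqrt{rd}$ for all $j\le r$. By (A6), either $h<1$, or $h$ is at least a constant multiple of $d^{-1/(2\tau)}$. Moreover, $Z$ meets each unit interval in measure $\OO(\sqrt d)$. Consequently,
\[
 |Z|=\OO\big(\sqrt d+T\,d^{3/2+1/(2\tau)}\big).
\]
As $\tau\downarrow1/(r-1)$, the last exponent tends to $(r+2)/2$. Since $\kappa'(r+2)/4>1$, a suitable $\tau$ gives $|Z|\to0$.

Let $z$ be the solution for the objective $f+p$ with $z(t_2)=\zeta_T$. By \eqref{compare},
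\[
 \nm{z(T)-\bar z(T)}\le\int_{t_2}^T\nm{\nabla p_2(\bar x(t))}\dd t=\OO(d\,|Z|)=o(d).
\]
So $\ell(x(T))=(1+o(1))\rho d$, and for large $T$,
\[
 p(x(T))\ge c'\rho^2d^2/4>T^{-\kappa}.
\]
Also, $\nm{z(T)}\le\nm{\zeta_T}<\varepsilon$. Finally, $\zeta_T\to\zeta$ and $\sup\nm{\nabla p_3}=\beta\to0$. Solving backward over the fixed interval $[0,t_2]$, we see that $z(0)$ tends to the initial point chosen in Step 1.
\end{proof}

\begin{theorem}\label{lower}
Assume {\rm(A5)} and {\rm(A6)}, and let $b=0$. There exist a strictly convex $f:\R^n\to\R$ with $1$-Lipschitz gradient and a solution of \eqref{AH} that converges to the unique saddle point and satisfies
\[
 \limsup_{t\to+\infty}t^\kappa\varphi(t)=+\infty\quad\text{for every }\kappa>\frac4{r+2}.
\]
\end{theorem}
\begin{proof}
Let $1>\kappa_i\downarrow4/(r+2)$. Start with the zero objective and any initial point, and apply Lemma \ref{peak} repeatedly, with parameters $\kappa_i$ and $\varepsilon_i\le2^{-i}$. This produces functions $p^{(i)}$, times $T_i\to+\infty$, and a convergent sequence of initial points. Since $\nm{\nabla p^{(i)}(x)}\le\varepsilon_i\nm x$, the sum $f=\sum_ip^{(i)}$ is a convex function with $1$-Lipschitz gradient, and $f\ge f(0)=0$.

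The inequalities in Lemma \ref{peak} are strict, and solutions depend continuously on the data over $[0,T_i]$. If the $\varepsilon_i$ are chosen to decrease fast enough, the solution for $f$ from the limiting initial point therefore satisfies
\[
 f(x(T_i))\ge T_i^{-\kappa_i},\qquad\nm{z(T_i)}\le\varepsilon_i\qquad\text{for all }i.
\]
The first inequality gives the assertion on $\varphi$. The second gives $z(t)\to0$, because $\nm z$ is non-increasing.

Finally, $f$ is the sum of a convex function and $\sum_j\sum_i\frac{c_i}2(|x_j|-\rho_i)_+^2$, where $c_i>0$ and $\rho_i\to0$. The inner sum has a strictly increasing derivative, so $f$ is strictly convex. Since $A$ is surjective, the saddle point is unique.
\end{proof}

Let $\kappa(A)$ be the supremum of all $\kappa$ such that $\varphi(t)=\OO(t^{-\kappa})$ for every solution of \eqref{AH} and all $f,b$ satisfying (A1) and (A3). Theorems \ref{first}, \ref{second} and \ref{lower}, together with \eqref{scale} and Remark \ref{generic}, give the following.

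\begin{corollary}
There is an absolute constant $C_0$ such that, for $3\le m<n$ and almost every $A\in\R^{m\times n}$,
\[
 \max\Big\{\frac2{m+2},\ \frac4{m+C_0\log m}\Big\}\le\kappa(A)\le\frac4{m+2}.
\]
The same bounds hold, with $r$ in place of $m$, for every matrix with algebraic entries that satisfies {\rm(A5)}. They remain valid if only strictly convex objectives are admitted.
\end{corollary}

\begin{example}
In $\R^6$, the constraints
\[
 x_1=0,\qquad x_2+x_3=0,\qquad x_4+x_5+x_6=0
\]
have singular values $1,\sqrt2,\sqrt3$. By Theorem \ref{lower}, there is a strictly convex objective for which the gap is not $\OO(t^{-\kappa})$ for any $\kappa>4/5$. Now divide the second equation by $\sqrt2$ and the third by $\sqrt3$. The problem \eqref{P} is unchanged, but by Theorem \ref{periodic} the gap is $o(1/t)$ for every objective satisfying (A1) and (A3).
\end{example}

\section{Structured problems and general saddle functions}\label{s6}
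The upper estimates of Sections \ref{s3} and \ref{s4} use only the form \eqref{flow} of the dynamics. They therefore hold for saddle functions $f_1(x)+\ip\lambda{Ax}-f_2(\lambda)$ with smooth convex $f_1,f_2$. They also hold for the two-block problems of \cite[Section 5]{Nie}, with the block constraint operator in place of $A$.

For nonlinear coupling in finite dimensions, a cruder recurrence argument still gives a polynomial rate. Its exponent depends on the total dimension.

\begin{proposition}
Let $L:\R^n\times\R^m\to\R$ be convex-concave with $\gamma$-Lipschitz gradient and a saddle point $(\xi,\eta)$. Put $d=n+m$. Every solution of $\dot x=-\nabla_xL$, $\dot\lambda=\nabla_\lambda L$ that starts at distance $R$ from $(\xi,\eta)$ satisfies
\[
 L(x(t),\eta)-L(\xi,\lambda(t))\le37\,\gamma R^2(\gamma t)^{-2/(d+2)},\qquad t>0.
\]
\end{proposition}
\begin{proof}
By scaling, let $\gamma=R=1$. The function $F(u,v)=L(\xi+u,\eta)-L(\xi,\eta+v)$ is convex, has a $1$-Lipschitz gradient, and satisfies $F\ge F(0)=0$. So it obeys Proposition \ref{basic}(i). Convexity-concavity shows that $\frac{\mathrm d}{\mathrm dt}\nm z^2\le-2F(z)$ and that each $N_h$ is non-increasing.

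Put $\varepsilon=3t^{-1/(d+2)}$. If $\varepsilon>1$, the claim follows from $F(z)\le1/2$. Otherwise, cover the unit ball by at most $(3/\varepsilon)^d$ closed balls of radius $\varepsilon$. The solution lies in one of them on a compact set $Z\subset[0,t]$ with $|Z|\ge t^{2/(d+2)}$. For $h\in Z-\min Z$ we have $N_h(t)\le N_h(\min Z)\le4\varepsilon^2$, and hence
\[
 F(z(t))\le2F(z(t+h))+36\,t^{-2/(d+2)}.
\]
Averaging over $h$ and using $\int_0^\infty F(z)\le1/2$ completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{lower} with $n=m+1$ shows that, for odd $d\ge7$, the exponent $2/(d+2)$ cannot be replaced by any number greater than $8/(d+3)$. The non-ergodic decay exponent of gradient descent-ascent flows on smooth convex-concave problems in dimension $d$ is thus of exact order $1/d$.
\end{remark}

\end{document}
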